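# Damped modified policy iteration for undiscounted Markov decision processes: polynomial in the diameter with a switching margin, exponential without

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modified policy iteration alternates policy improvement with sweeps of successive approximation. We study its running time under the average return criterion, with returns in $[0,1]$ and sweeps damped by a fixed factor $\theta\in(0,1)$. The running time depends on a modification proposed by van der Wal in 1974: an action is replaced only if the new one is better by a margin $\alpha$.

Suppose the process has diameter at most $D$ and every state is inspected at least once in $m$ sweeps. With the margin, all policies produced after $O((mD\log(2m)/\alpha)^3)$ sweeps are $2\alpha$-optimal, whatever the number of states and the limit probabilities.

For the method without margin we construct completely ergodic processes with $N$ states and diameter at most $N$. On these, every schedule with more than $1/\theta$ sweeps between full improvement steps loses more than $1/13$ per unit time throughout its first $2^{\Omega(N)}$ sweeps. Damped value iteration reaches that accuracy in $O(N^2)$ sweeps.

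## 1. Introduction and notations

The state space is $S=\{1,\dots,N\}$, and state $i$ has a finite action set $K_i$. An action $a\in K_i$ yields a return $q(a)\in[0,1]$ and a row vector $p(a)$ of transition probabilities. A policy $u=(u_1,\dots,u_N)$ has return vector $q(u)$, transition matrix $P(u)$ and gain vector $g(u)$.

For $x\in\mathbb R^N$ we write $[x]_i$ for a component, $\overline x$ and $\underline x$ for the largest and smallest components, and $\Delta x=\overline x-\underline x$. Further, $e=(1,\dots,1)^T$ and
$$[Tx]_i=\max_{a\in K_i}\{q(a)+p(a)x\}.$$

Our upper bounds are expressed in a number $D\ge1$ with the following property. Strategies and stopping times may be randomized and history dependent.

**Condition (D).** For all states $i,j$ and every policy $u$ there are a strategy started in $i$ with a stopping time $\sigma$, and a stopping time $\sigma'$ for the chain $P(u)$ started in $j$, such that $E\sigma\le D$, $E\sigma'\le D$, and the two stopped states have the same distribution.

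The condition holds in each of the following cases.

* The diameter [9] is at most $D$, that is, every state can be reached from every other in mean time at most $D$. Take $\sigma'=0$.
* For every $u$, any two rows of $P^n(u)$ have total variation distance at most $1/2$, and $D=2n$. Use $u$ from both states, and after every $n$ steps stop the common part of the two surviving distributions.
* The process is weakly communicating (in particular, unichain) and $D$ is large enough. Stop the chain $P(u)$ when it is in the communicating class, and steer from $i$ to a state drawn with the same distribution.

The subject of this paper is whether it is safe to spend several cheap evaluation sweeps on a policy before looking for a better one. Section 2 shows that with a switching margin the number of sweeps is polynomial in $D$, in $1/\alpha$ and in the time between inspections. Section 3 shows that without the margin even one additional sweep can make it exponential, although only a constant accuracy is required. Section 4 extends the upper bound to a truncated version of the algorithm and to a class of Markov games.

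## 2. The algorithm

Van der Wal [16] replaced the value determination in Howard's method [7] by successive approximation. For processes with transient states he suggested that it might be necessary to keep an action unless another is better by at least $\alpha$. He later treated the unichain case [17], and proved convergence of the method with a fixed number of sweeps for strongly aperiodic unichain and communicating processes [18, Ch. 9]. The estimates in [16], like the recent ones for approximate policy iteration in [11], depend on the smallest limit probability of any policy. This may be arbitrarily small even when the diameter is bounded.

For value iteration, bounds independent of $N$ and of the limit probabilities are known [10, 20]. For the damped version they follow from the theory of averaged nonexpansive maps of Baillon and Bruck [1] and Cominetti, Soto and Vaisman [2]. That theory does not apply here, since a step of modified policy iteration is in general not even continuous.

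The known lower bounds for Howard's method [3, 19] and for modified policy iteration [4] concern the time needed to find an exactly optimal policy. We know of no earlier polynomial bound in $D$ for modified policy iteration, nor of an exponential separation from value iteration at constant accuracy.

We consider the following iteration.

**STEP 0** Choose $\theta\in(0,1)$, a margin $\alpha\in[0,1]$ and an initial policy. Put $v_0:=0$ and $t:=0$.

**STEP 1** (Inspection) Choose a possibly empty set $R_t\subset S$. For each $i\in R_t$ find an action maximizing $q(a)+p(a)v_t$. Let it replace the current action if the increase in this quantity is positive and at least $\alpha$. Call the resulting policy $u^t$.

**STEP 2** (Sweep) Put
$$g_t:=q(u^t)+P(u^t)v_t-v_t,\qquad \ell_t:=\underline{g_t},\qquad v_{t+1}:=v_t+\theta g_t .$$
Increase $t$ by one and return to STEP 1.

The factor $\theta$ is Schweitzer's aperiodicity transformation [15]. The usual method has $\alpha=0$, with $R_t=S$ if $m$ divides $t$ and $R_t=\emptyset$ otherwise.

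In this section we assume (D), and we assume that *every state belongs to at least one of any $m$ consecutive sets $R_t$*. Otherwise the sets are arbitrary. For instance, states with small limit probability may be inspected less often, as in [16]. A stopping rule is given in Theorem 1.

**Lemma 1.** The maximal gain is a constant $g^*\in[0,1]$, and there is a vector $h$ with
$$Th=h+g^*e,\qquad \Delta h\le D.\tag{1}$$

**Proof.** The maximal gain, evaluated along the process, is a supermartingale under every strategy and a martingale under an optimal policy. Applying (D) to that policy shows that the maximal gain in $i$ is at least that in $j$. So it is constant, and the equation in (1) has a solution [13, Ch. 9].

Now apply (D) to a policy attaining the maximum in $Th$, and let $c$ be the expectation of $h$ in the stopped state. Optional stopping gives $[h]_j\le(1-g^*)D+c$ and $[h]_i\ge-g^*D+c$. ∎

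For $t\ge1$ define
$$d_t=q(u^t)+P(u^t)v_t-q(u^{t-1})-P(u^{t-1})v_t.$$
Then $[d_t]_i\ge\alpha$ if the action in $i$ is replaced at time $t$, and $[d_t]_i=0$ otherwise. STEP 2 gives
$$g_t=d_t+(1-\theta)g_{t-1}+\theta P(u^{t-1})g_{t-1}.\tag{2}$$
This yields the familiar lower bound of Odoni [12].

**Lemma 2.** We have $0\le\ell_0\le\ell_1\le\dots$ and $\ell_te\le g(u^t)\le g^*e$.

**Proof.** The first assertion follows from $g_0=q(u^0)$ and (2). For the second, multiply $g_t$ by the Cesàro limit of the powers of $P(u^t)$. ∎

To estimate how fast $\ell_t$ grows, fix a time $t_0$ and a number $\ell\in[0,\ell_{t_0}]$. For $t\ge t_0$ put
$$x_t=v_t-\theta\ell t\,e,\qquad f_t=q(u^t)+P(u^t)x_t-\ell e.$$
Then
$$x_{t+1}=(1-\theta)x_t+\theta f_t,\qquad x_{t+1}-x_t=\theta(g_t-\ell e)\ge0.\tag{3}$$

Each state $i$ is inspected at some time $s$ with $t\le s<t+m$, and then $[f_s]_i\ge[Tx_s]_i-\alpha-\ell$. Since $x_t\le x_s$ and $x_{s+1}\le x_{t+m}$, we obtain
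$$x_{t+m}\ge(1-\theta)x_t+\theta Tx_t-\theta(\ell+\alpha)e.\tag{4}$$
Together with (1) this gives
$$\underline{x_{t+m}-h}\ \ge\ \underline{x_t-h}+\theta(g^*-\ell-\alpha).\tag{5}$$

**Lemma 3.** Let $k=\lceil2D/\theta\rceil$. For $t\ge t_0$,
$$\underline{x_{t+km}}\ \ge\ \tfrac12\big(\overline{x_t}+\underline{x_t}\big)-3D.\tag{6}$$
Moreover $\Delta v_t\le12mD$ for all $t\ge0$.

**Proof.** Apply (D) to the policy $u^t$, an arbitrary state $i$, and a state $j$ where $x_t$ is largest. Let $X$ be the stopped state. By (3) and $q\le1$ we have $P(u^t)x_t\ge x_t-e$, so
$$E[x_t]_X\ge\overline{x_t}-D.$$

Slow down the strategy started in $i$: at each tick it makes its next transition with probability $\theta$, and waits otherwise. Let $Y_n$ be the state after $n$ ticks. Let $\nu_0$ be the number of ticks until it stops, and put $\nu=\min(\nu_0,k)$. Then $E\nu_0\le D/\theta$, and hence $P(\nu_0>k)\le1/2$.

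By (4), $q\ge0$ and $\ell+\alpha\le2$, the sequence $[x_{t+(k-n)m}]_{Y_n}-2\theta n$ is a supermartingale up to time $\nu$. Since $x_s$ is nondecreasing in $s$,
$$[x_{t+km}]_i\ \ge\ E[x_t]_{Y_\nu}-2D\ \ge\ E[x_t]_X-\tfrac12\Delta x_t-2D.$$
This proves (6).

For the last assertion take $t_0=0$ and $\ell=0$, so that $x_t=v_t$. A sweep raises $\overline{v_t}$ by at most $\theta$, and $\theta k\le3D$. Hence $\Delta v_t\le3mD$ for $t<km$, while (6) gives $\Delta v_{t+km}\le\frac12\Delta v_t+6mD$. Induction completes the proof. ∎

Write $r=\lceil\log_2(12m)\rceil$, so that $r\ge4$.

**Lemma 4.** Let $0<\gamma\le1$ and $\ell\le g^*-\alpha-\gamma$. Put $W=m\big(rk+\lceil9D/(\theta\gamma)\rceil\big)$. Then $\theta W+1\le6rmD/\gamma$, and
$$x_{t+W}\ge x_t+e\qquad\text{for all }t\ge t_0.\tag{7}$$

**Proof.** The numbers $\beta_n=\overline{x_t}-\underline{x_{t+nkm}}$ satisfy $\beta_0\le12mD$. By (6) and (3) they also satisfy $\beta_{n+1}\le\beta_n/2+3D$. Thus $\beta_r\le7D$.

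By (5) and $\Delta h\le D$, the next $m\lceil9D/(\theta\gamma)\rceil$ sweeps raise the smallest component by at least $8D$. This gives (7). Finally,
$$\theta W+1\le mD(3r+11)/\gamma\le6rmD/\gamma.\qquad∎$$

So, as long as $\ell$ is too small, every state gains on the rate $\ell$ at some time in each window of length $W$. To raise $\ell_t$, all states must gain at the same time. This is where the margin is used.

**Lemma 5.** For $t_0\le s<t$,
$$f_t-f_s\ \ge\ \min\{\alpha,\ \underline{x_t-x_s}\}\,e.$$

**Proof.** We have $f_n-f_{n-1}=d_n+P(u^{n-1})(x_n-x_{n-1})\ge d_n\ge0$. If the action in state $i$ is replaced at some time in $(s,t]$, it follows that $[f_t-f_s]_i\ge\alpha$. Otherwise $[f_t-f_s]_i=p(u^s_i)(x_t-x_s)$. ∎

Lemma 5 takes the place of nonexpansiveness. We use it in a one-sided form of the two-time recursion of [1, 2]. Reading that recursion as a random walk is an idea of [2].

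**Lemma 6.** Suppose that (7) holds for an integer $W\ge2$, and put $L=W-1+1/\theta$. Then
$$\ell_t\ge\ell+\frac{\alpha}{2\theta L}\qquad\text{for } t\ge t_0+\frac{4L^2}{1-\theta}.$$

**Proof.** Put $f_s=x_{t_0}$ for all integers $s<t_0$. The extended sequence $f_s$ is nondecreasing. For integers $n\ge0$ define
$$c(s,n)=\min\{\alpha,\underline{x_{s+n}-x_s}\}\quad(s\ge t_0),\qquad c(s,n)=0\quad(s<t_0).$$
By Lemma 5, $f_{s+n}-f_s\ge c(s,n)e$ for all $s$ and $n$.

Let $G,G'$ be independent, each taking the value $j\ge1$ with probability $\theta(1-\theta)^{j-1}$. For $s\ge t_0$, iteration of (3) gives $x_s=Ef_{s-G'}$ and
$$x_{s+n}-x_s=\sum_{j=1}^n\theta(1-\theta)^{j-1}(f_{s+n-j}-x_s)=E\big[f_{s+n-G}-f_{s-G'};\ G\le n\big].$$
Consider the random transition from $(s,n)$ to
$$s'=s-G',\qquad n'=\begin{cases}n-G+G'&\text{if }G\le n,\\0&\text{otherwise.}\end{cases}$$
Since $c\le\alpha$, the preceding identity implies $c(s,n)\ge Ec(s',n')$. For $s<t_0$ both sides vanish.

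Start this Markov chain $(s_j,n_j)$ in $(t,1)$, and stop it at the first index $\nu$ with $n_\nu=0$ or $n_\nu\ge W$. The index $\nu$ and the increments have geometric tails, which justifies the uses of optional stopping below.

Since $E[G\mid G>n]=n+1/\theta$, we have $En'=n$. For $n\ge1$, conditioning on $G$ gives
$$\operatorname{Var}n'\ge P(G\le n)\operatorname{Var}G'\ge(1-\theta)/\theta.$$
Given $n_\nu\ge W$, the variable $n_\nu$ is distributed as $W-1+G'$, by lack of memory. It then has mean $L$ and second moment $L^2+(1-\theta)/\theta^2\le2L^2$. Hence
$$P(n_\nu\ge W)=\frac1L,\qquad \frac{1-\theta}{\theta}\,E\nu\le En_\nu^2\le2L.$$

By Wald's identity, $E(t-s_\nu)=E\nu/\theta\le2L/(1-\theta)$. Markov's inequality and the assumption on $t$ give $P(s_\nu<t_0)\le1/(2L)$.

So with probability at least $1/(2L)$ we have both $n_\nu\ge W$ and $s_\nu\ge t_0$. On that event $c(s_\nu,n_\nu)=\alpha$, by (7), (3) and $\alpha\le1$. Therefore
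$$\theta(\ell_t-\ell)\ge c(t,1)\ge Ec(s_\nu,n_\nu)\ge\frac{\alpha}{2L}.\qquad∎$$

**Lemma 7.** Let $\alpha>0$ and $A\ge1$. Suppose that for each $\gamma\in(0,1]$ there is an integer $W\ge2$ with $\theta W+1\le A/\gamma$, such that (7) holds whenever $\ell=\ell_{t_0}\le g^*-\alpha-\gamma$. Then
$$g^*-\ell_t\le2\alpha\qquad\text{for }t\ge\frac{20A^3}{\theta^2(1-\theta)\alpha^3}.$$

**Proof.** In Lemma 6 we have $\theta L\le A/\gamma$. So, while $g^*-\alpha-\ell_t\ge\gamma$, a block of at most $5A^2/(\gamma^2\theta^2(1-\theta))$ sweeps raises $\ell_t$ by at least $\alpha\gamma/(2A)$.

At most $\lceil2A/\alpha\rceil\le3A/\alpha$ such blocks reduce $g^*-\alpha-\ell_t$ from at most $2\gamma$ to at most $\gamma$. Initially this quantity is at most $1$. Now use the values $\gamma=2^j\alpha\le1$, $j\ge0$, in decreasing order, and note that $\sum\gamma^{-2}<4/(3\alpha^2)$. ∎

For positive multiples $t$ of $m$ define the computable number
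$$U_t=\ell_t+\alpha+m\left(\frac{\overline{v_{2t}-v_t}}{\theta t}-\ell_t\right).$$

**Theorem 1.** Assume (D), $0<\theta<1$ and $0<\alpha\le1$, and let every state be inspected at least once in any $m$ consecutive sweeps. Put
$$t^*=\frac{4320}{\theta^2(1-\theta)}\left(\frac{mD\lceil\log_2(12m)\rceil}{\alpha}\right)^3.$$
Then:

(i) For every $t\ge t^*$ we have $g(u^t)\ge\ell_te\ge(g^*-2\alpha)e$.

(ii) For every positive multiple $t$ of $m$ we have $\ell_te\le g(u^t)\le g^*e\le U_te$.

(iii) If in addition $t\ge t^*$, then $U_t-\ell_t\le2(m+1)\alpha$.

Thus, if we test (iii) for $t=m,2m,4m,\dots$, the algorithm stops within $4t^*$ sweeps with a certified $2(m+1)\alpha$-optimal policy. Knowledge of $D$ is not required.

**Proof.** Part (i) follows from Lemmas 2, 4 and 7, with $A=6rmD$.

For (ii), take $t_0=t$ and $\ell=\ell_t$, and apply (5) $t/m$ times. In a state where $x_t-h$ is smallest this gives
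$$\overline{x_{2t}-x_t}\ge(t/m)\,\theta(g^*-\ell_t-\alpha),$$
which is the inequality $g^*\le U_t$.

For (iii), note that by (1) a sweep raises $\overline{v_s-h}$ by at most $\theta g^*$. Hence
$$\overline{v_{2t}-v_t}\le\theta tg^*+\Delta(v_t-h)\le\theta tg^*+13mD.$$
It follows that
$$U_t-\ell_t\le\alpha+m(g^*-\ell_t)+\frac{13m^2D}{\theta t}\le2(m+1)\alpha.\qquad∎$$

## 3. The case without margin

Now let $\alpha=0$. For the lower bound we allow $\theta=1$ as well. Put $m_0=\lfloor1/\theta\rfloor+1$.

We call a schedule *value oriented* if all states are inspected at times $0=\tau_0<\tau_1<\dots$, no state is inspected at any other time, and $\tau_{j+1}-\tau_j\ge m_0$ for all $j$. The intervals may vary and may be chosen during the computation.

Since $m_0\theta>1$, there is a $\lambda>1$ with
$$(1-\theta+\theta/\lambda)^{m_0}\le1/\lambda.\tag{8}$$
Let $n$ be an integer, sufficiently large in terms of $\theta$, and put $M=4n$. Choose $\eta$ with
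$$\sqrt{2/\theta}\,\lambda^{-n}\le\eta\le2\sqrt{2/\theta}\,\lambda^{-n}.\tag{9}$$

The states are the $N=8n$ pairs $(k,\xi)$, where $k$ is a *site* on the cycle $\mathbb Z/M\mathbb Z$ and $\xi\in\{0,1\}$. Put $\rho_k=1/3$ for $k=1,\dots,n$, and $\rho_k=-\eta$ at the other sites. Each state has three actions.

| action | return | next site | effect on $\xi$ |
|---|---|---|---|
| stay | $\frac13+\eta\xi$ | $k$ | $0$ becomes $1$ with probability $\eta$; $1$ is kept |
| move | $\frac13+\eta\xi+\rho_k$ | $k-1$ | $1$ becomes $0$ with probability $\eta$; $0$ is kept |
| flip | $0$ | $k$ | $\xi$ becomes $1-\xi$ |

Any state can be reached from any other in at most $M$ steps. Moving everywhere has gain at least $\frac13+\frac1{12}-\eta$.

We shall see that the algorithm moves only on an arc of sites, and that this arc travels around the cycle. Each inspection adds one site at its head. At its tail, exponentially small improvements restore the action "stay".

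We only consider times $t\le1/(4\eta)$. Put
$$z_t=1-(1-\theta\eta)^t,\qquad \delta_t=\eta(z_{t+1}-z_t)=\theta\eta^2(1-\theta\eta)^t.$$
For these times
$$z_t\le\tfrac14,\qquad \sum_{s<t}\delta_s\le\eta/4,\qquad \delta_t\ge\lambda^{-2n}.\tag{10}$$

**Lemma 8.** For all but finitely many $\eta$ in (9), the following holds for every value oriented schedule. At each inspection the maximizing action is unique, does not depend on $\xi$, and is not "flip". It is "move" if $y_t(k)>0$ and "stay" if $y_t(k)<0$, where $y_0(k)=\rho_k$ and
$$y_{t+1}(k)=y_t(k)+\theta\big(b_t(k-1)-b_t(k)\big)-\delta_t.\tag{11}$$
Here $b_t(k)=y_t(k)$ if $u^t$ moves at $k$, and $b_t(k)=0$ otherwise.

**Proof.** Fix any sequence of choices between "stay" and "move". For $t\ge1$, (11) defines $y_t(k)$ as a polynomial in $\eta$ of exact degree $t+1$, because $\delta_{t-1}$ has that degree and the other terms have lower degree. Only finitely many such polynomials occur in our time range. We exclude their zeros, so that always $y_t(k)\ne0$.

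We show by induction that $v_t$ has the form $v_t(k,\xi)=a_t(k)+\xi z_t$. For such a vector, the quantity $q+pv_t-v_t$ for "stay" equals $\frac13+\eta z_t$ if $\xi=0$, and $\frac13+\eta$ if $\xi=1$. For "flip" it is at most $z_t\le\frac14$. For "move" it exceeds the value for "stay" by
$$y_t(k)=\rho_k+a_t(k-1)-a_t(k)-\eta z_t,$$
for both values of $\xi$.

So the same action is used in $(k,0)$ and $(k,1)$. The sweep preserves the form of $v_t$, with
$$z_{t+1}=z_t+\theta\eta(1-z_t),\qquad a_{t+1}(k)=a_t(k)+\theta\big(\tfrac13+\eta z_t+b_t(k)\big).$$
Substitution gives (11). ∎

Fix such an $\eta$. In (11) every moving site passes a fraction $\theta$ of its content to site $k+1$, and then every site loses $\delta_t$. The first operation preserves $\sum y$ and increases neither $\sum y^+$ nor $\sum y^-$, the sums of the positive and negative parts. Hence, by (10),
$$\sum_ky_t^+(k)\le\frac n3,\qquad \sum_ky_t^-(k)\le2M\eta,\qquad \max_ky_t(k)\ge\frac1{12}-2\eta>\frac1{13}.\tag{12}$$

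**Lemma 9.** At every inspection time $\tau_j\le1/(4\eta)$, the set $\{k:y(k)>0\}$ is an arc $I=\{a,a+1,\dots,b\}$ with the following properties:

(i) $I$ has at most $3n+1$ sites;

(ii) $y$ is nondecreasing along $I$;

(iii) $y(b-i)\le\lambda^{n-i}$ for $0\le i<|I|$.

**Proof.** At time $0$ we have $I=\{1,\dots,n\}$ and $y=1/3$ on $I$, so the assertion holds.

Assume it at time $\tau_j$. Until the next inspection the moving sites are those of $I$, which is not the whole cycle. On $I$ a sweep acts by
$$y'(k)=(1-\theta)y(k)+\theta y(k-1)-\delta_t,\tag{13}$$
where $y(a-1)$ is to be read as $0$. Outside $I\cup\{b+1\}$, $y$ remains negative.

*The order on $I$.* We claim that (13) preserves the property that $y^+$ is nondecreasing along $I$. Suppose that $y'(k)>0$ and $k\ne b$. Then $y(k)>0$, since otherwise $y(k-1)\le0$ as well and $y'(k)<0$. Hence $y(k-1)\le y(k)\le y(k+1)$, and so $y'(k+1)\ge y'(k)$. This proves the claim.

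It follows that $y'(k)\le y^+(k)-\delta_t$ on $I$. In particular, each $y^+(k)$ is nonincreasing in time.

*The tail.* By (iii) and (10), a site $b-i\in I$ with $i\ge3n$ becomes nonpositive in the first sweep, and it remains so. Furthermore, (13) turns a bound $y(b-i)\le C\lambda^{-i}$ on $I$ into the same bound with $C(1-\theta+\theta/\lambda)$ in place of $C$. By (8), at time $\tau_{j+1}$ we therefore have
$$y(b-i)\le\lambda^{n-i-1}\qquad(0\le i<|I|).\tag{14}$$

*The head.* Let $Y_0$ and $Y_1$ be the values of $y^+(b)$ at times $\tau_j$ and $\tau_{j+1}$. Then $Y_1\le Y_0$, and $Y_0>1/13$ by (ii) and (12).

By (13), a sweep lowers $\sum_Iy^+$ by at least $\theta y^+(b)$. At time $\tau_j$ we have $y=y^+$ on $I$. So between the two inspections $\sum_Iy$ falls by at least
$$\theta Y_0+(m_0-1)\theta Y_1\ \ge\ Y_1+(m_0\theta-1)Y_0,$$
where we used $(m_0-1)\theta\le1$.

The sum of $y$ over $I\cup\{b+1\}$ changes only through the terms $\delta_t$, so it falls by at most $M\eta/4$. At time $\tau_j$ we have $y(b+1)\ge-2M\eta$ by (12). Hence at time $\tau_{j+1}$
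$$y(b+1)\ \ge\ Y_1+\frac{m_0\theta-1}{13}-3M\eta\ >\ Y_1,$$
because $M\eta\to0$ as $n\to\infty$.

Thus the new positive set is an arc ending in $b+1$, and it satisfies (i) and (ii). Property (iii) follows from (14) and from $y(b+1)\le n/3\le\lambda^n$. ∎

**Theorem 2.** For every $\theta\in(0,1]$ there is a $c>0$ with the following property. For every sufficiently large multiple $N$ of $8$ there is a process with $N$ states, three actions per state, returns in $[0,1]$, strictly positive transition probabilities and diameter at most $N$, such that for $\alpha=0$ and every value oriented schedule
$$g(u^t)<\Big(g^*-\frac1{13}\Big)e\qquad\text{for all }t\le2^{cN}.$$

**Proof.** Consider first the process constructed above. By Lemmas 8 and 9, each policy $u^t$ with $t\le1/(4\eta)$ moves on a proper arc and stays elsewhere. From every initial state it reaches a site where it stays forever. So its gain is at most $\frac13+\eta$, which is below that of moving everywhere by at least $\frac1{12}-2\eta>\frac1{13}$. By (9), $1/(4\eta)\ge2^{cN}$ for a suitable $c>0$ and all large $N$.

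Now replace every $p(a)$ by $(1-\zeta)p(a)+(\zeta/N)e^T$ with $\zeta>0$. There are finitely many schedules up to time $1/(4\eta)$, and all maximizers in Lemma 8 are unique. So for small $\zeta$ the same policies are generated.

The new gain of a policy $u$ is
$$(\zeta/N)\,e^T\big(I-(1-\zeta)P(u)\big)^{-1}q(u).$$
As $\zeta\downarrow0$ this tends to the average of the components of its old gain. So the loss still exceeds $1/13$ for small $\zeta$.

Finally, if $(1-\zeta)^M\ge\frac12$, an attempt to reach a given state within $M$ steps succeeds with probability at least $\frac12$. The diameter is therefore at most $2M=N$. ∎

The exponential order in Theorem 2 is the true one. The following argument uses the diagonal term in (2), in the manner of [8] and [18].

**Theorem 3.** Assume (D), $0<\theta<1$ and $\alpha=0$, and let every state be inspected at least once in any $m$ consecutive sweeps. For $0<\varepsilon\le1$, let $W$ be as in Lemma 4 with $\gamma=\varepsilon$. Then
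$$g^*-\ell_t\le\varepsilon\qquad\text{for }t\ge2W^2(1-\theta)^{-W}.$$
Consequently, for fixed $\theta$, $m>1/\theta$ and $\varepsilon\le1/13$, the usual method needs $2^{\Theta(D)}$ sweeps in the worst case to find an $\varepsilon$-optimal policy.

**Proof.** Let $\ell=\ell_{t_0}\le g^*-\varepsilon$. By (7) and (3), each state $i$ has a time $s\in[t_0,t_0+W)$ with $[g_s]_i-\ell\ge1/(\theta W)$. By (2), $g_{s+1}-\ell e\ge(1-\theta)(g_s-\ell e)$ for all $s\ge t_0$. Hence
$$\ell_{t_0+W}\ge\ell+(1-\theta)^W/(\theta W).$$
Since $0\le\ell_t\le1$, the first assertion follows. The second follows from $W=O(D)$ and Theorem 2. ∎

**Remark 1.** The processes of Theorem 2 are completely ergodic. For fixed $\theta<1$ and $m$, the algorithm with margin $\alpha=1/26$ solves them to accuracy $1/13$ in $O(N^3)$ sweeps, by Theorem 1.

For damped value iteration ($m=1$, $\alpha=0$), the bound of [2], applied in the seminorm $\Delta$, reads
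$$\Delta(Tv_t-v_t)\le\frac{2\Delta h}{\sqrt{\pi\theta(1-\theta)t}}.$$
So value iteration needs $O(N^2)$ sweeps. With $\theta=2/3$, passing from $m=1$ to $m=2$ already raises this to $2^{\Omega(N)}$.

**Remark 2.** Up to multiples of $e$, the iteration on the perturbed process coincides with discounted modified policy iteration on the unperturbed one, with discount factor $1-\zeta$. Since $v_0=0$ and $q\ge0$, the discounted iterates dominate those of value iteration after the same number of improvement steps [14]. Theorem 2 shows that this classical comparison of values does not extend to the policies.

**Remark 3.** We do not know whether the exponent $3$ in Theorem 1 is sharp. Nor do we know whether the method without margin is polynomial when $2\le m\le1/\theta$. In that range the sweeps between two inspections together advance the process by at most one transition on average.

## 4. The case of bounded iterates

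Lemmas 5 to 7 do not need the linearity of $q(a)+p(a)v$. Replace this expression, in STEPS 1 and 2 and in the definition of $T$, by a function $F_a(v)$. We assume that $F_a$ is nondecreasing in $v$, that $F_a(v+ce)=F_a(v)+c$, and that $0\le F_a(0)\le1$. The action sets may now be infinite, provided the maxima are attained.

**Theorem 4.** Let $0<\theta<1$ and $0<\alpha\le1$, and let every state be inspected at least once in any $m$ consecutive sweeps. Suppose that $Th=h+g^*e$, and that $\Delta(v_t-h)\le B$ for all $t$, where $B\ge1$. Then
$$g^*-\ell_t\le2\alpha\qquad\text{for }t\ge\frac{1280}{\theta^2(1-\theta)}\Big(\frac{mB}{\alpha}\Big)^3.$$

**Proof.** In place of (2) we have $g_t\ge d_t+(1-\theta)g_{t-1}+\theta\ell_{t-1}e$. So $\ell_t$ is again nonnegative and nondecreasing. Evaluating $Th$ in a state where $h$ is largest shows that $g^*\le1$.

The proofs of (3), (4), (5) and Lemma 5 use only monotonicity and the rule for adding constants. So Lemmas 6 and 7 remain valid.

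By (5) and the bound $B$, relation (7) holds with $W=m\lceil2B/(\theta\gamma)\rceil$. Since $\theta W+1\le4mB/\gamma$, Lemma 7 applies with $A=4mB$. ∎

We give two applications.

*A known bound on the relative values.* Consider a decision process whose optimality equation $Th=h+g^*e$ has a solution with $\Delta h\le H$, where $H$ is known. Condition (D) is not assumed. Truncating in the spirit of [5], put
$$F_a(v)=\min\{q(a)+p(a)v,\ \underline v+H+1\}.$$
The pair $(g^*,h)$ also solves the truncated equation. Since $\underline v\le F_a(v)\le\underline v+H+1$, induction gives $\Delta v_t\le H+1$. So Theorem 4 applies with $B=2H+1$.

Because $F_a(v)\le q(a)+p(a)v$, we still have $g(u^t)\ge\ell_te$. For fixed $\theta$, all policies are thus $2\alpha$-optimal after $O((m(H+1)/\alpha)^3)$ sweeps.

*Markov games.* Consider a finite zero-sum Markov game [6] with returns in $[0,1]$. Let $a$ range over the mixed actions of the maximizer, and put $F_a(v)=\min_b\{q(a,b)+p(a,b)v\}$. Assume that the maximizer can reach any state from any other in mean time at most $D$, where $D\ge1$, whatever the opponent does.

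The discounted value vectors then have span at most $D$. Letting the discount factor tend to $1$ along a subsequence gives a solution of (1), and $g^*$ is the value of the game.

The proof of Lemma 3 applies with $\sigma'=0$, the opponent choosing at each tick an action that attains the minimum in the relevant $F_a(x_s)$. So Theorem 4 applies with $B=13mD$. The stationary strategy $u^t$ guarantees an average return of at least $\ell_t$. It is therefore $2\alpha$-optimal after a number of sweeps polynomial in $m$, $D$ and $1/\alpha$.

## References

[1] J.-B. Baillon and R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, 51–81.

[2] R. Cominetti, J.A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), 757–772.

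[3] J. Fearnley, Exponential lower bounds for policy iteration, ICALP 2010, LNCS 6199, 551–562.

[4] E.A. Feinberg, J. Huang and B. Scherrer, Modified policy iteration algorithms are not strongly polynomial for discounted dynamic programming, Oper. Res. Lett. 42 (2014), 429–431.

[5] R. Fruit, M. Pirotta, A. Lazaric and R. Ortner, Efficient bias-span-constrained exploration-exploitation in reinforcement learning, ICML 2018.

[6] J. Filar and K. Vrieze, Competitive Markov Decision Processes, Springer, 1997.

[7] R.A. Howard, Dynamic Programming and Markov Processes, M.I.T. Press, 1960.

[8] S. Ishikawa, Fixed points and iteration of a nonexpansive mapping in a Banach space, Proc. Amer. Math. Soc. 59 (1976), 65–71.

[9] T. Jaksch, R. Ortner and P. Auer, Near-optimal regret bounds for reinforcement learning, J. Mach. Learn. Res. 11 (2010), 1563–1600.

[10] J. Lee and E.K. Ryu, Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes, arXiv:2504.09913.

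[11] Y. Murthy, M. Moharrami and R. Srikant, Performance bounds for policy-based average reward reinforcement learning algorithms, arXiv:2302.01450.

[12] A.R. Odoni, On finding the maximal gain for Markov decision processes, Oper. Res. 17 (1969), 857–860.

[13] M.L. Puterman, Markov Decision Processes, Wiley, 1994.

[14] M.L. Puterman and M.C. Shin, Modified policy iteration algorithms for discounted Markov decision problems, Management Sci. 24 (1978), 1127–1137.

[15] P.J. Schweitzer, Iterative solution of the functional equations of undiscounted Markov renewal programming, J. Math. Anal. Appl. 34 (1971), 495–501.

[16] J. van der Wal, The solution of an undiscounted completely ergodic Markov decision process by successive approximation, Memorandum COSOR 74-05, Eindhoven, 1974.

[17] J. van der Wal, A policy improvement-value approximation algorithm for the ergodic average reward Markov decision process, Memorandum COSOR 78-27, Eindhoven, 1978.

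[18] J. van der Wal, Stochastic Dynamic Programming, Mathematical Centre Tracts 139, Amsterdam, 1981.

[19] H. Zhong and Y. Ye, Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy, arXiv:2609.40147.

[20] M. Zurek and Y. Chen, Faster fixed-point methods for multichain MDPs, arXiv:2506.20910.
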